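\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ah}{\mathbf{a}}
\newcommand{\bh}{\mathbf{b}}
\newcommand{\ch}{\mathbf{c}}
\newcommand{\lo}{\mathbf{l}}
\newcommand{\up}{\mathbf{u}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}

\title{Unboxed CROWN: A Short Proof of Optimality\\ in the Linear Programming Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness certificates for neural networks can be computed by solving a linear
programming (LP) relaxation or, at much lower cost, by the backward substitutions of
CROWN. Lyu et al.\ showed that the two methods return the same bounds if they share one
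lower and one upper bounding line per neuron and use these lines throughout. We give a
short, self-contained proof of their theorem. The hidden states that the LP allows in a
layer form a union of nonempty boxes, one for each state allowed in the previous layer,
and a CROWN substitution is the minimum of an affine function over such a box. The
theorem follows by one induction, with no duality, no unrolled coefficient formulas, and
no separate soundness or feasibility argument.
\end{abstract}

\section{Introduction}

Small input perturbations can change the prediction of a neural network
\citep{szegedy}. A verifier rules this out near a given input by bounding the network
outputs over a norm ball. Many verifiers enclose each activation between linear
functions. The resulting relaxation can be passed to an LP solver \citep{salman}, or it
can be bounded in closed form, as in the method of \citet{wong}, Fast-Lin \citep{weng},
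CROWN \citep{zhang} and DeepPoly \citep{singh}. \citet{salman} identified the closed form
with a dual feasible solution of the LP. \citet[Theorem~1]{lyu} then proved that it
equals the optimal value under a self-consistency condition. Their theorem is the
subject of this article.

The shortest earlier explanation that we know is due to \citet[Section~4.1]{tjandra}.
They describe backward substitution as Fourier--Motzkin elimination, in which each
variable is replaced by the bound selected by the sign of its coefficient, and they
recover a solution by a forward pass. We use the same sign rule. That description leaves
two things to be proved before it yields the theorem of \citeauthor{lyu} First, the LP in
the theorem also confines each pre-activation to an interval, a constraint that the
substitutions ignore. Second, eliminating $y$ from $L\le y\le U$ leaves behind the
constraint $L\le U$, which they also ignore. Either constraint can change the optimal
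value (Section~\ref{sec:discussion}).

Related ideas appear elsewhere. DeepPoly maintains the invariant that its intervals
enclose the set defined by its linear constraints \citep{singh}. \citet{bunel} exploit
the staged structure of convex relaxations, and minimizing one stage at a time is the
principle of dynamic programming \citep{bellman}. \citet{wang} use duality to compare
CROWN with optimized slopes to a tighter LP, which is a different statement.

One could prove the theorem from these pieces: show that substitution is sound on the
relaxed feasible set, deduce that the forward pass is feasible, check that it attains the
bound, and match the intervals of the two methods layer by layer. We avoid these
separate steps and make two contributions:
\begin{enumerate}
\item We prove the full theorem by a single induction on the set of hidden states that
the LP allows in a layer. The pre-activation intervals are the exact ranges over this
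set, which disposes of both ignored constraints at once.
\item We give a network with one neuron per layer on which each of the two constraints
matters once self-consistency is dropped.
\end{enumerate}
The theorem and the sign rule are not ours; what we offer is the shorter argument. The
original proof is in a separately distributed appendix \citep[Section~A.5]{lyu}. We did
not have access to it or to the appendix of \citet{tjandra}, so our comparisons refer to
the main texts of these papers. No result of either paper is used below.

\section{Backgrounds}

This section fixes the notation and recalls the two methods.

\paragraph{Definitions.}
An $m$-layer perceptron with $n_k$ neurons in layer $k$ computes
\[
\z^{(k)}=g^{(k)}(\ah^{(k-1)}):=\W^{(k)}\ah^{(k-1)}+\bh^{(k)},
\qquad \ah^{(k)}=\sigma(\z^{(k)}),
\]
where $\sigma$ acts coordinatewise, and outputs $\z^{(m)}$. The input $\ah^{(0)}$ ranges
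over $\B=\{\x:\|\x-\x_0\|_p\le\epsilon\}$, with $1\le p\le\infty$ and $\epsilon\ge0$. We
write $[K]=\{1,\dots,K\}$ and use $\preccurlyeq$ for the coordinatewise order. The
vectors $\ch_+=\max(\ch,0)$ and $\ch_-=\min(\ch,0)$ are also taken coordinatewise.

Both methods go through the layers in order. Having computed bounds
$\lo^{(k)},\up^{(k)}$ on $\z^{(k)}$, they choose for each neuron $i$ of a hidden layer
$k$ two \emph{bounding lines}
\begin{equation}\label{eq:lines}
h^{(k)L}_i(z)=s^{(k)L}_i z+t^{(k)L}_i,\qquad
h^{(k)U}_i(z)=s^{(k)U}_i z+t^{(k)U}_i,
\end{equation}
such that
\begin{equation}\label{eq:valid}
h^{(k)L}(\z)\preccurlyeq\sigma(\z)\preccurlyeq h^{(k)U}(\z)
\quad\text{whenever}\quad \lo^{(k)}\preccurlyeq\z\preccurlyeq\up^{(k)}.
\end{equation}

\paragraph{The LP problem.}
The LP-based method takes as its lower bound on $\z^{(k)}_i$ the optimal value of
\begin{equation}\label{eq:lp}
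\min\; g^{(k)}_i(\ah^{(k-1)})\quad\text{s.t.}\quad \ah^{(0)}\in\B
\ \text{ and, for all } v\in[k-1],\quad
\begin{cases}
\z^{(v)}=g^{(v)}(\ah^{(v-1)}),\\
h^{(v)L}(\z^{(v)})\preccurlyeq\ah^{(v)}\preccurlyeq h^{(v)U}(\z^{(v)}),\\
\lo^{(v)}\preccurlyeq\z^{(v)}\preccurlyeq\up^{(v)}.
\end{cases}
\end{equation}
Its upper bound is the corresponding maximum. As in \citet{lyu}, we call
Problem~\eqref{eq:lp} an LP for every $p$.

\paragraph{CROWN Solutions.}
Let $f(\y)=\ch^\top\y+d$ be an affine function on $\R^{n_k}$. One backward substitution
turns it into the affine function on $\R^{n_{k-1}}$ given by
\begin{equation}\label{eq:step}
(T_kf)(\ah)=\ch_+^\top h^{(k)L}(\z)+\ch_-^\top h^{(k)U}(\z)+d,
\qquad\text{where } \z=g^{(k)}(\ah).
\end{equation}
CROWN substitutes back to the input, obtaining
$(T_1\cdots T_{k-1}g^{(k)}_i)(\x)=\tilde{\mathbf w}^\top\x+\tilde b$, and returns the
lower bound
\begin{equation}\label{eq:crown}
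\gamma^{(k)L}_i
=\tilde{\mathbf w}^\top\x_0-\epsilon\|\tilde{\mathbf w}\|_q+\tilde b
=\min_{\B}\;T_1\cdots T_{k-1}g^{(k)}_i .
\end{equation}
Here $1/p+1/q=1$, the second equality holds because $\|\cdot\|_q$ is the dual norm of
$\|\cdot\|_p$, and an empty product of substitutions is the identity. The upper bound is
$\gamma^{(k)U}_i=-\min_{\B}T_1\cdots T_{k-1}(-g^{(k)}_i)$.

\section{Relation Between the LP Problem and CROWN Solutions}

A method could in principle choose new bounding lines for every bound that it computes.
The following condition of \citet{lyu} excludes this.

\begin{condition}[Self-consistency]\label{cond}
The bounding lines of each neuron are the same in the computation of all lower and upper
bounds in all later layers.
\end{condition}

\begin{theorem}[\citealp{lyu}]\label{thm}
Suppose that
\begin{itemize}
\item Problem~\eqref{eq:lp} uses one lower and one upper line per neuron, as in
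Equation~\eqref{eq:lines};
\item these are also the lines used by CROWN;
\item both methods satisfy Condition~\ref{cond}.
\end{itemize}
Then, for all $k\in[m]$ and $i\in[n_k]$, the minimum in Problem~\eqref{eq:lp} is attained
and equals $\gamma^{(k)L}_i$. Likewise, the maximum is attained and equals
$\gamma^{(k)U}_i$. The intervals in \eqref{eq:valid} and \eqref{eq:lp} may be those
computed by either method.
\end{theorem}

\begin{proof}
By the hypotheses, one family of lines defines all the LPs and all the maps $T_k$. Let
$A_k$ be the set of values that $\ah^{(k)}$ can take subject to $\ah^{(0)}\in\B$ and the
constraints in \eqref{eq:lp} for $v\in[k]$. Thus $A_0=\B$, and Problem~\eqref{eq:lp}
minimizes $g_i^{(k)}$ over $A_{k-1}$. We show for $k=0,\dots,m-1$ that
\begin{equation}\label{eq:main}
\min_{A_k}f=\min_{\B}\;T_1\cdots T_kf
\qquad\text{for every affine } f:\R^{n_k}\to\R .
\end{equation}
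Taking $f=\pm g^{(k+1)}_i$ then gives the theorem for layer $k+1$.

The case $k=0$ is trivial. Assume \eqref{eq:main} for $k-1$. Then the two methods agree
on layer $k$, so $\lo^{(k)}_i$ and $\up^{(k)}_i$ are the minimum and maximum of
$g^{(k)}_i$ over $A_{k-1}$. Hence, for \emph{every} $\ah\in A_{k-1}$, the point
$\z=g^{(k)}(\ah)$ satisfies $\lo^{(k)}\preccurlyeq\z\preccurlyeq\up^{(k)}$, and by
\eqref{eq:valid} the box
\[
Q(\ah)=\{\y: h^{(k)L}(\z)\preccurlyeq\y\preccurlyeq h^{(k)U}(\z)\}
\]
contains $\sigma(\z)$. So $A_k$ is the union of the nonempty boxes $Q(\ah)$,
$\ah\in A_{k-1}$. To minimize $f$ over $Q(\ah)$, put each coordinate at its lower end if
its coefficient is positive and at its upper end otherwise. By \eqref{eq:step}, the value
is $(T_kf)(\ah)$. Therefore
\[
\min_{A_k}f=\min_{\ah\in A_{k-1}}\;\min_{Q(\ah)}f
=\min_{A_{k-1}}T_kf=\min_{\B}\;T_1\cdots T_{k-1}(T_kf),
\]
where the last step is the induction hypothesis for the affine function $T_kf$. The same
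hypothesis says that the minimum over $A_{k-1}$ is attained, so the minimum over $A_k$ is
attained too.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Scope of the proof.}
The argument uses nothing about $\sigma$ beyond \eqref{eq:valid}. It applies to any
nonempty compact input set if the last expression in \eqref{eq:crown} is taken as the
definition of the bound. It also applies to intervals wider than the computed ones,
provided that \eqref{eq:valid} holds on them. Since \eqref{eq:main} concerns every affine
objective, it covers margins such as $\z^{(m)}_i-\z^{(m)}_j$ as well.

\paragraph{The role of self-consistency.}
\citet{lyu} report that the two methods can disagree without Condition~\ref{cond}. For a
concrete instance, take a three-layer ReLU network with one neuron per layer, all weights
$1$, all biases $0$, and $\B=[-1,1]$. Let $h^{(1)U}(z)=(z+1)/2$. With $h^{(1)L}(z)=0$,
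both methods give $[\lo^{(2)},\up^{(2)}]=[0,1]$, on which we may take
$h^{(2)L}(z)=h^{(2)U}(z)=z$. Now let both methods switch to the valid line
$h^{(1)L}(z)=z$ when bounding the output. CROWN returns $\min_{x\in[-1,1]}x=-1$. The LP
returns $0$, because it requires $\ah^{(2)}\ge\z^{(2)}\ge\lo^{(2)}=0$ and the zero point
is feasible. Here the interval constraint removes part of $A_1=[-1,1]$.

Next, take instead $h^{(2)U}(z)=2z$, which is also valid on $[0,1]$, and delete all
interval constraints from the LP. CROWN still returns $-1$. The LP still returns $0$,
since $\z^{(2)}\le\ah^{(2)}\le2\z^{(2)}$ forces $\z^{(2)}\ge0$. This time the boxes
$Q(\ah)$ with $\ah<0$ are empty. Thus the sign rule alone does not prove optimality, even
for an LP without interval constraints whose lines hold along every true forward pass.

\section{Conclusion}

We have reproved the optimality theorem of \citet{lyu} by one induction. Under
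self-consistency, every state that the LP allows in one layer gives rise to a nonempty
box of states in the next, and each CROWN substitution minimizes exactly over that box.

\begin{thebibliography}{99}

\bibitem[Bellman(1957)]{bellman}
Bellman, R. 1957. \emph{Dynamic Programming}. Princeton University Press.

\bibitem[Bunel et~al.(2020)]{bunel}
Bunel, R.; Hinder, O.; Bhojanapalli, S.; and Dvijotham, K. 2020. An efficient nonconvex
reformulation of stagewise convex optimization problems. In \emph{NeurIPS}.

\bibitem[Lyu et~al.(2020)]{lyu}
Lyu, Z.; Ko, C.-Y.; Kong, Z.; Wong, N.; Lin, D.; and Daniel, L. 2020. Fastened CROWN:
Tightened neural network robustness certificates. In \emph{AAAI}. arXiv:1912.00574.

\bibitem[Salman et~al.(2019)]{salman}
Salman, H.; Yang, G.; Zhang, H.; Hsieh, C.-J.; and Zhang, P. 2019. A convex relaxation
barrier to tight robustness verification of neural networks. In \emph{NeurIPS}.
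arXiv:1902.08722.

\bibitem[Singh et~al.(2019)]{singh}
Singh, G.; Gehr, T.; P\"uschel, M.; and Vechev, M. 2019. An abstract domain for
certifying neural networks. \emph{Proc.\ ACM Program.\ Lang.} 3(POPL).

\bibitem[Szegedy et~al.(2014)]{szegedy}
Szegedy, C.; Zaremba, W.; Sutskever, I.; Bruna, J.; Erhan, D.; Goodfellow, I.; and
Fergus, R. 2014. Intriguing properties of neural networks. In \emph{ICLR}.

\bibitem[Tjandraatmadja et~al.(2020)]{tjandra}
Tjandraatmadja, C.; Anderson, R.; Huchette, J.; Ma, W.; Patel, K.; and Vielma, J.~P.
2020. The convex relaxation barrier, revisited: Tightened single-neuron relaxations for
neural network verification. In \emph{NeurIPS}. arXiv:2006.14076.

\bibitem[Wang et~al.(2021)]{wang}
Wang, S.; Zhang, H.; Xu, K.; Lin, X.; Jana, S.; Hsieh, C.-J.; and Kolter, J.~Z. 2021.
Beta-CROWN: Efficient bound propagation with per-neuron split constraints for complete
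and incomplete neural network robustness verification. In \emph{NeurIPS}.
arXiv:2103.06624.

\bibitem[Weng et~al.(2018)]{weng}
Weng, T.-W.; Zhang, H.; Chen, H.; Song, Z.; Hsieh, C.-J.; Boning, D.; Dhillon, I.~S.; and
Daniel, L. 2018. Towards fast computation of certified robustness for ReLU networks. In
\emph{ICML}.

\bibitem[Wong and Kolter(2018)]{wong}
Wong, E., and Kolter, J.~Z. 2018. Provable defenses against adversarial examples via the
convex outer adversarial polytope. In \emph{ICML}.

\bibitem[Zhang et~al.(2018)]{zhang}
Zhang, H.; Weng, T.-W.; Chen, P.-Y.; Hsieh, C.-J.; and Daniel, L. 2018. Efficient neural
network robustness certification with general activation functions. In \emph{NeurIPS}.

\end{thebibliography}
\end{document}
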